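# The time needed to approximate discriminating patterns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** The discriminating pattern (DP) problem asks for a set of features whose carriers include as many more cases than controls as possible. Yosef *et al.* proved that it is NP-hard. This does not say how much time is needed, or how much is saved by accepting a weak pattern when a strong one exists.

**Results:** Consider n individuals, of whom p are cases, and the task of telling an optimum of at least p − k from an optimum of at most a ≥ 0. We show that its cost is governed by one quantity, W = k(k + a)/p. A deterministic algorithm solves the task in time n^{2W} times a polynomial in the input size. Under the randomized Satisfiability Hypothesis, no algorithm solves it in time 2^{W^{1−ε}} times a polynomial. This lower bound holds for any proportion of cases and any non-trivial thresholds, provided that the parameters vary regularly and W exceeds a power of log n depending on ε. Its instances have superpolynomially many features. Without any hypothesis, we also show that in balanced populations it is NP-hard to tell whether some pattern misclassifies at most n^{1−1/(log log n)^{O(1)}} individuals or no pattern has positive weight. Both results yield hardness for the exact hypergeometric score.

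## 1 INTRODUCTION

Association studies look for combinations of genotype and expression states that separate cases from controls. Yosef *et al.* (2007) formulated this search as a maximum weight biclique problem, DP, and proved it NP-hard by a reduction from Set Cover. Their proof concerns the exact optimum. In an application, a pattern far below the optimum may still be informative, and the individuals are few compared with the features. It is therefore natural to ask how the cost of a given accuracy depends on the number of individuals.

Equivalent problems have been studied in learning theory and in approximation algorithms. Up to an additive shift, DP is the problem of maximizing agreements with a monotone monomial (Kearns and Li, 1993; Ben-David *et al.*, 2003). Feldman (2006) showed that agreement 1 − ε is NP-hard to tell from agreement 1/2 + ε for every constant ε > 0. Under quasi-polynomial reductions he reached ε = 2^{−Ω(√log d)} in dimension d; see also Feldman *et al.* (2009, 2012). Minimizing the number of misclassified individuals is Positive-Negative Partial Set Cover, for which Miettinen (2008) obtained hardness factors of the form 2^{log^{1−ε} n}.

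These results leave the running time at a given accuracy undetermined. Nearly tight trade-offs between time and approximation ratio are known for Independent Set and several other problems (Chalermsook *et al.*, 2013; Bonnet *et al.*, 2018), and for monotone subset problems in an oracle model (Esmer *et al.*, 2022). We know of no such trade-off for DP.

Here we give one for DP, as a function of both thresholds. The upper bound is elementary. The main work is a reduction that embeds a formula of length W/polylog n in an instance with any prescribed admissible class sizes and thresholds. We apply it under the randomized form of the Satisfiability Hypothesis of Stearns and Hunt (1990). We do not assume the Exponential Time Hypothesis, whose refutation was announced in October 2026 (see MIT Hardness Group *et al.*, 2026). Since this reduction takes subexponential time, we also give a polynomial-time reduction, for a narrower range of thresholds, that directly strengthens the theorem of Yosef *et al.*

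Section 2 defines the problem and states the results. Section 3 gives the algorithm, and Section 4 derives the lower bounds and their consequences. The two reductions are proved in Appendices A and B.

## 2 PROBLEM DEFINITION

An instance is a bipartite graph G = (P, F, E) joining individuals to the features they possess. The population P consists of p *positives* and q *negatives*, and n = p + q. It is *balanced* if p = q. We write |G| for the input size and log for the binary logarithm.

A *pattern* is a subset of F. It *matches* the individuals who possess all of its features, and *excludes* the others. Its *weight* is the number of positives it matches minus the number of negatives it matches. DP asks for a pattern of maximum weight, and we denote this weight by OPT. A pattern of weight p − k misclassifies exactly k individuals. The empty pattern has weight p − q.

**DEFINITION 1 (GapDP).** *Integers (p, q, k, a) are admissible if k ≥ 1 and max{0, p − q} ≤ a < p − k. Given an instance with p positives and q negatives, distinguish OPT ≥ p − k from OPT ≤ a. We put*

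$$W=\frac{k(k+a)}{p}.$$

For asymptotic statements we consider sequences of admissible quadruples. Such a sequence is *regular* if its population sizes n_i increase strictly, its i-th term is computable in time polynomial in n_i, and W_{i+1} = O(W_i). Randomized algorithms are allowed error probability 1/3.

**DEFINITION 2 (rSH).** *The randomized Satisfiability Hypothesis states that for no ε > 0 does a randomized algorithm decide the satisfiability of CNF formulas of bit length L in time O(2^{L^{1−ε}}).*

**THEOREM 1.**

*(a) For all admissible parameters, GapDP is solvable deterministically in time n^{2W+O(1)}|F|. If OPT ≥ p − k, the algorithm returns a pattern of weight greater than a.*

*(b) Assume rSH. For every ε ∈ (0, 1) there is a constant C such that, along any regular sequence with W ≥ log^C n, GapDP has no randomized algorithm with running time 2^{W^{1−ε}}|G|^{O(1)}.*

*(c) Assume only that, for some γ > 0, satisfiability has no randomized O(2^{L^γ})-time algorithm. Then along any regular sequence with W ≥ n^{Ω(1)}, GapDP has no randomized polynomial-time algorithm.*

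For example, take a balanced population with k = ⌊p^α⌋ and a = ⌊p^β⌋, for rational α, β ∈ (0, 1), and let

$$\theta=\alpha+\max\{\alpha,\beta\}-1 .$$

If θ ≤ 0, the problem is polynomial. If θ > 0, then under rSH the optimal running time is 2^{n^{θ±o(1)}}|G|^{O(1)}.

**THEOREM 2.** *There is a constant c such that GapDP is NP-hard, under deterministic polynomial-time reductions, for balanced populations with a = 0 and k = ⌊n^{1−1/(log log n)^c}⌋.*

## 3 ALGORITHMIC APPROACH

For a set S of positives, let F(S) be the set of features common to all members of S. If a pattern F* matches all of S, then F* ⊆ F(S). Hence F(S) matches S and matches no negative that F* excludes. This is the standard elimination argument for monomials. It remains to find a large set S inside an unknown good pattern.

*Proof of Theorem 1(a).* Admissibility gives a + k + 1 ≤ p. Partition the positives into

$$u=\left\lfloor \frac{p}{a+k+1}\right\rfloor\ \ge\ \frac{p}{2(a+k+1)}$$

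groups, each of size at least a + k + 1. For every group Γ and every X ⊆ Γ with |X| ≤ k/u, evaluate the pattern F(Γ∖X). Return the best one. Since k/u ≤ 2W + 2, there are n^{2W+O(1)} candidates, and each is evaluated in time O(n|F|).

Suppose F* has weight at least p − k. It excludes k₁ positives and matches k₂ negatives, where k₁ + k₂ ≤ k. Some group Γ contains at most k/u of the excluded positives; let X be the set of these. Then F(Γ∖X) is a candidate, and its weight is at least |Γ| − k₁ − k₂ ≥ a + 1. ∎

## 4 HARDNESS RESULTS

### 4.1 Lower bounds on the running time

The following reduction is unconditional. It is proved in Appendix A.

**THEOREM 3.** *For every integer r ≥ 2 there are a constant c and a randomized algorithm with the following properties. The input consists of admissible (p, q, k, a) with n ≥ c, and a CNF formula φ of length L ≤ W/log^c n. In time 2^{L^{1/r} log^c n}, the algorithm outputs an instance with p positives and q negatives such that:*

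1. *if φ is satisfiable, then OPT ≥ p − k;*
2. *if φ is unsatisfiable, then OPT ≤ a with probability at least 9/10.*

*Proof of Theorem 1(b).* Take r = 4 and C = 8c/ε. Given a sufficiently long formula of length L, find the first term of the sequence with W^{1−ε/2} ≥ L. By regularity, W = O(L^{1/(1−ε/2)}), which is O(L²). Moreover, log^c n ≤ W^{ε/8}.

It follows that L ≤ W/log^c n, so Theorem 3 applies, and that log^c n = O(L^{1/4}). Finding the term and running the reduction therefore take time 2^{O(√L)}, which also bounds |G|.

Suppose the algorithm in (b) exists. Reduce its error to 1/10 by repetition and run it on the output. This decides φ with error at most 1/5 in time

$$2^{O\left(L^{(1-\varepsilon)/(1-\varepsilon/2)}+\sqrt L\right)},$$

contradicting rSH. ∎

*Proof of Theorem 1(c).* Take r > max{2, 1/γ} and the first term with W ≥ L². Then W = O(L²) and n = L^{O(1)}, so Theorem 3 applies for large L. A polynomial-time algorithm for GapDP would decide φ in time 2^{L^{1/r} log^{O(1)} L} = O(2^{L^γ}). ∎

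### 4.2 Additive approximation

In a balanced population the empty pattern is within p of the optimum. We determine the cost of improving this guarantee by Δ.

**COROLLARY 1.** *In balanced populations, for an integer 1 ≤ Δ ≤ p/2, a pattern of weight at least OPT − (p − Δ) can be found in time n^{4Δ²/p+O(1)}|F|. Under rSH:*

1. *for Δ = ⌊p^α⌋ with rational 1/2 < α < 1, and any ε > 0, time 2^{n^{2α−1−ε}}|G|^{O(1)} does not suffice;*
2. *for some constant C and Δ = ⌈√p⌉⌈log p⌉^C, polynomial time does not suffice.*

*Proof.* Run the algorithm of Section 3 with k = Δ and a = Δ − 1, and return the better of its output and the empty pattern. If OPT ≥ p − Δ, the output has weight at least Δ, which is enough because OPT ≤ p. Otherwise the empty pattern is enough.

Conversely, such an approximation solves GapDP with k = Δ − 1 and a = 0, for which W = (Δ − 1)²/p. Both choices of Δ give regular sequences for large p, and Theorem 1(b) applies. ∎

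### 4.3 Statistical significance

Yosef *et al.* use the weight as a substitute for the *hypergeometric score*. For a pattern matching m individuals, b of them positive, this score is the probability that a uniformly random m-subset of P has at least b positives. It is always greater than 2^{−n}, and smaller scores are more significant.

**COROLLARY 2.** *In balanced populations, consider distinguishing instances in which some pattern has score at most 2^{−n+e(n)} from instances in which every pattern has score at least 1/2. There is a constant C such that:*

1. *this is NP-hard for e(n) = n^{1−1/(log log n)^C};*
2. *under rSH, it has no randomized polynomial-time algorithm for e(n) = √n log^C n.*

*Proof.* If OPT ≤ 0, every pattern has b ≤ m/2. The number of positives in a random m-subset is symmetric about m/2, so every score is at least 1/2.

Now suppose a pattern has weight at least p − k. Every m-subset with at least b positives differs from the set of all positives in at most k elements. There are at most (n + 1)^k such subsets. Also |m − p| ≤ k, and consecutive binomial coefficients differ by a factor of at most n, so

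$$\binom nm\ge \frac{2^n}{(n+1)^{k+1}}.$$

The score is thus at most 2^{−n}(n + 1)^{2k+1}. Part 1 follows from Theorem 2. Part 2 follows from Theorem 1(b), with a = 0 and k equal to √n times a sufficiently large power of log n. ∎

## 5 CONCLUSIONS

Under rSH, once W exceeds every power of log n, the cost of GapDP along a regular sequence is 2^{W^{1±o(1)}} times a polynomial in the input size. In this sense, the enumeration of Section 3 is nearly optimal at every accuracy.

The instances of Theorem 3 have up to 2^{W^{1/r} polylog n} features, so the lower bound does not cover inputs restricted to polynomially many features. Theorem 2 covers such inputs, but only for k = n^{1−o(1)}. We leave open whether the balanced problem with a = 0 is NP-hard for k = n^{1/2+ε}, and whether Theorem 3 can be derandomized.

## APPENDIX A

### Embedding a formula at prescribed thresholds

We prove Theorem 3. An assignment is encoded as a polynomial, and each possible restriction of that polynomial to a line excludes a random set of positives. A pattern that retains many positives can then use only a short list of restrictions. Each negative stands for a random test that such a list is unlikely to pass.

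The random exclusion sets and the sampling of tests follow the use of dispersers by Zuckerman (1996) and Umans (1999). Lemma 2 adapts the method of Gopalan *et al.* (2011) for list decoding tensor codes from their values on a small subgrid; see also Hemenway *et al.* (2017). We use one published result.

**Short PCPs** (Dinur, 2007, building on Ben-Sasson and Sudan, 2008). *There are a constant d and a polynomial-time algorithm that maps a CNF formula φ of length L to a list of constraints on M = O(L log^d(2L)) Boolean variables. Each constraint involves between 1 and d variables. If φ is satisfiable, some assignment satisfies all the constraints. Otherwise every assignment satisfies at most half of them.*

Implied constants below may depend on r. Note that L ≤ W ≤ n.

**Lines and labels.** Let h = ⌈M^{1/r}⌉, and let K be a field whose size Q is a power of two with 2h ≤ Q < 4h. Fix H ⊆ K of size h, and identify the variables with distinct points of H^r. By interpolation, every Boolean assignment extends to a polynomial on K^r of degree less than h in each coordinate.

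A *line* is an axis-parallel line in K^r. There are B = rQ^{r−1} lines. A *label* of a line is a function on it given by a polynomial of degree less than h in the free coordinate. Two distinct labels of a line agree on fewer than half of its points. There are T = BQ^h labelled lines, and ln T = O(h log n).

**Exclusion sets.** Put

$$j=\lfloor k/2\rfloor,\qquad s=a+j+1,\qquad D=\lceil (p/s)\ln T\rceil .$$

Admissibility gives s ≤ p and j < k < q. For each labelled line, draw D positives uniformly at random, with all draws independent. They form its *exclusion set*.

Since s ≥ (k + a)/2, we have p/s ≤ 2k/W. Hence

$$BD=O\!\left(h^r\,\frac ps\,\log n\right)=O\!\left(\frac{kL\log^{d+1}n}{W}\right).$$

For a sufficiently large c, the assumption L ≤ W/log^c n gives

$$BD\le k/2. \tag{1}$$

For a set S of positives, let Λ(S) be the set of labelled lines whose exclusion sets are disjoint from S.

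**LEMMA 1.** *With probability at least 1 − 2^n/n!, every set S of at least s positives has |Λ(S)| < n.*

*Proof.* Fix S. The labelled lines belong to Λ(S) independently, each with probability at most (1 − s/p)^D ≤ 1/T. Therefore

$$\Pr[\,|\Lambda(S)|\ge n\,]\le\binom Tn T^{-n}\le \frac1{n!}.$$

There are at most 2^n sets S. ∎

**Probes.** Let t = ⌈6 log n⌉ and R = t^r log Q + t. A random *probe* consists of t uniform elements of K, forming a set J, and R uniform constraints from the list. All these choices are independent.

The *cone* of a point x ∈ K^r consists of the lines

$$\{(u_1,\dots,u_{i-1},y,x_{i+1},\dots,x_r):y\in K\},\qquad 1\le i\le r,\quad u_1,\dots,u_{i-1}\in J .$$

A cone has at most rt^{r−1} lines. Its line in direction 1 passes through x. Its lines in direction r do not depend on x, and they cover J^r.

The *lines of a probe* are those in the cones of the variables occurring in its constraints. An *answer* to the probe gives a label to each of these lines, subject to two conditions:

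- labels agree wherever their lines meet;
- the values at the variables of the R constraints are Boolean and satisfy those constraints.

The answers can be listed by trying at most

$$Q^{\,h\cdot dR\cdot rt^{r-1}}=2^{L^{1/r}\log^{O(1)}n} \tag{2}$$

labellings.

**LEMMA 2.** *Suppose φ is unsatisfiable, and let Λ be a fixed set of fewer than n labelled lines. With probability at least 1 − n^{−3}, a random probe has no answer all of whose labelled lines lie in Λ.*

*Proof.* Call J *separating* if any two distinct labels that Λ gives to the same line differ at some point whose free coordinate is in J. There are fewer than n² pairs to consider, so J fails to be separating with probability at most n²2^{−t} ≤ n^{−4}. Fix a separating J.

For each function A: J^r → K we define functions f_i^A on J^i × K^{r−i}, for i = r, …, 0. Start with f_r^A = A. The domain of f_{i−1}^A is a disjoint union of lines in direction i. On such a line, f_i^A is defined at the points whose i-th coordinate is in J. At most one label of the line in Λ agrees with f_i^A at all of these points. Let f_{i−1}^A equal that label on the line if it exists, and zero otherwise.

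The function f_0^A is defined on all of K^r. Restrict it to the variables and replace non-Boolean values by 0, obtaining an assignment. This assignment depends only on Λ, J and A, and not on the constraints of the probe.

Now suppose the probe has an answer within Λ. Let A be the function that this answer gives on J^r, and let x be a variable of one of the probe's constraints. We claim that, on every line of the cone of x in direction i, the answer equals f_{i−1}^A.

We use downward induction on i. Since the answer's label lies in Λ, it suffices to show that it agrees with f_i^A where the free coordinate is in J. For i = r this is the definition of A. For i < r, such a point has the form (u_1, …, u_i, x_{i+1}, …, x_r) with u_1, …, u_i ∈ J. It also lies on a line of the cone in direction i + 1. The two labels agree at this point, and the label in direction i + 1 equals f_i^A by induction. This proves the claim.

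Taking i = 1 shows that the answer gives x the value f_0^A(x). So the assignment obtained from A satisfies all R constraints of the probe. For a fixed A this has probability at most 2^{−R}. There are at most Q^{t^r} functions A, so the probability that it holds for some A is at most 2^{−t} ≤ n^{−6}. Finally, n^{−4} + n^{−6} ≤ n^{−3}. ∎

**The instance.** Of the q negatives, j possess every feature. To each of the other q − j negatives, assign a random probe. The probes are independent of each other and of the exclusion sets.

For each such negative v and each answer to its probe, create one feature. This feature is possessed by all individuals except v and the positives in the exclusion sets of the answer's labelled lines. By (2), the construction takes time 2^{L^{1/r} log^c n} for a sufficiently large c.

*Proof of Theorem 3.* Suppose φ is satisfiable. Extend an assignment satisfying all constraints to a polynomial of degree less than h in each coordinate, and label each line by the restriction of this polynomial. These labels answer every probe. The corresponding q − j features form a pattern that matches exactly j negatives. Only one label is used for each line, so the pattern excludes at most BD positives. By (1), its weight is at least p − k/2 − j ≥ p − k.

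Suppose instead that φ is unsatisfiable. Fix exclusion sets for which the conclusion of Lemma 1 holds. For a set S of at least s positives, call a negative *S-removable* if it has a probe with an answer within Λ(S).

Let b = p − |S|. By Lemma 2 and the independence of the probes, the probability that more than b negatives are S-removable is at most

$$\binom{q}{b+1}n^{-3(b+1)}\le n^{-2(b+1)}.$$

At most n^b sets S have a given value of b. Summing over b ≥ 0, we find that with probability at least 1 − 2/n²,

$$\text{every } S \text{ with } |S|\ge s \text{ has at most } p-|S| \text{ removable negatives.} \tag{3}$$

Assume (3). Take any pattern, and let S be the set of positives it matches.

- If |S| < s, then its weight is at most s − 1 − j = a, because it matches the j negatives who possess every feature.
- If |S| ≥ s, consider a negative v that it excludes. The pattern contains a feature given by an answer to the probe of v. All members of S possess this feature, so the answer lies within Λ(S), and v is S-removable. By (3), the weight is at most |S| − q + (p − |S|) = p − q ≤ a.

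Thus OPT ≤ a, except with probability at most 2^n/n! + 2/n². This is below 1/10 for n ≥ 8. ∎

## APPENDIX B

### A polynomial-time reduction

We prove Theorem 2. Decoding an assignment from short lists of symbols is the usual way to pass from PCPs to monotone covering problems (Dinur and Safra, 2004), and Hirahara (2022) used the PCP below for that purpose. Pairwise independent hashing converts the resulting gap into the two-sided one needed here.

**Low-error PCPs** (Dinur *et al.*, 2015, the verifier before its final sequential repetition). *There are a constant c₀ and a polynomial-time algorithm that maps a formula φ of sufficiently large length L to a list of m tests on variables over an alphabet Σ. Each test reads at most ν = (log log L)^{O(1)} variables, and |Σ|^ν = L^{O(1)}. If φ is satisfiable, some assignment passes all tests. Otherwise every assignment passes at most a fraction η = 2^{−log L/(log log L)^{c₀}} of them.*

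*Proof of Theorem 2.* By repeating the list and adding dummy variables, assume that m ≥ L and that each test reads exactly ν distinct variables. Let z be the largest integer with z^{3ν+1} ≤ 1/η. Then z ≤ L and log z ≥ log L/(log log L)^{O(1)}.

An *item* is a triple (τ, v, σ), where τ is a test, v is a variable read by τ, and σ ∈ Σ. Identify the items with distinct elements of a field K′ of characteristic two, whose size is polynomial in L and at least 2mνz. Fix a subset of K′ of density π, where

$$\frac1{2m\nu z}\le\pi\le\frac1{m\nu z}.$$

A map y ↦ αy + β, with α, β ∈ K′, *hits* an item if it sends that item into the subset. For a uniformly random map, these events are pairwise independent and each has probability π.

Create m positives for each map and |K′|² negatives for each test. Each class then has p₀ = m|K′|² members. For each test and each assignment to its variables that passes it, create a feature. It is possessed by everyone except:

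- the negatives of that test;
- the positives whose map hits an item (τ, v, σ), with τ arbitrary, such that this local assignment sets v to σ.

If φ is satisfiable, take the features given by an assignment that passes all tests. This non-empty pattern matches no negative. It involves mν items, so it excludes at most mνπp₀ ≤ p₀/z positives.

Suppose φ is unsatisfiable, and take any pattern. Let Λ_v be the set of symbols that its features assign to v. Let I be the number of items (τ, v, σ) with σ ∈ Λ_v.

*Case 1: I ≥ mνz².* A random map hits at least z/2 of these items in expectation. By Chebyshev's inequality, it hits none with probability at most 2/z. So the pattern matches at most 2p₀/z positives.

*Case 2: I < mνz².* At most a fraction ν/z of the tests read a variable with |Λ_v| > z³. Assign to each variable an independent uniform element of Λ_v, or any symbol if Λ_v is empty. Each remaining test whose negatives are excluded is passed with probability at least z^{−3ν}. Such tests therefore form a fraction at most ηz^{3ν} ≤ 1/z of the list. So the pattern excludes at most (ν + 1)p₀/z negatives.

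In both cases the weight is at most j = ⌈(ν + 1)p₀/z⌉.

Finally, add j negatives who possess every feature and j positives who possess none. The population remains balanced, with p = p₀ + j. The empty pattern has weight 0, and the weight of every other pattern falls by j. Hence OPT = 0 if φ is unsatisfiable, while if φ is satisfiable,

$$\mathrm{OPT}\ge p_0-p_0/z-j\ge p-3j .$$

Since L ≤ n ≤ L^{O(1)} and j = O(νn/z), we have 3j ≤ n^{1−1/(log log n)^c} for a suitable constant c and all large L. ∎
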